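\documentclass{article}

\usepackage{mdframed,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{Brokers in the Core: Stable Networks for Mixtures of Monotone and Betweenness Centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the network formation games of Istrate and Bonchi\c{s}, in which each agent maximizes its own centrality measure and pays a vanishingly small cost per link. They described the asymptotically pairwise stable networks (APSN) for mixtures of four monotone types of agents. We extend this result as follows.
\begin{itemize}
\item[-] We classify exactly the APSN of every mixture of the four monotone types with shortest-path, current-flow and random walk betweenness. The core of a stable network can now be a recursively built hierarchy instead of a clique. The classification corrects the earlier one. It also proves their conjecture on random walk betweenness, for $n\geq 3$ agents and with the measure defined by hitting probabilities inside a component.
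\item[-] When degree homophilic agents with individual integer-valued threshold functions join the mixture, every APSN is still weakly chordal, and only $2^{\Theta(n\log n)}$ networks can occur. In contrast, every graph is an induced subgraph of an APSN for eccentricity centrality.
\item[-] We answer their question on existence. A mixture of these eight types has an APSN if it omits the peripheral type or the homophilic type. It may have none if it contains both.
\end{itemize}
\end{abstract}

\section{Introduction}

People who compete for a central place in a network need not agree on what ``central'' means. One wants many contacts, another wants to be close to everybody, and a third wants to be the intermediary through whom the others communicate. Since a link needs the consent of both ends, the resulting network depends on how these objectives interact.

Istrate and Bonchi\c{s} \cite{IB} studied this interaction in a heterogeneous version of the Jackson--Wolinsky model \cite{JW} with very cheap links. Their main structural result \cite[Theorem 3]{IB} allows any mixture of agents obeying one of four monotonicity axioms, and predicts a clique surrounded by a periphery. Such agents decide on a link by looking at no more than one bit: whether its endpoints are already connected. Measures that depend on finer information were studied only in populations where everybody has the same objective. For one of them, random walk betweenness, even that case was left as a conjecture. This leads to three questions.

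\begin{mdframed}
\begin{itemize}
\item[1.] What are the stable networks when agents who maximize betweenness are mixed with monotone agents?
\item[2.] How much heterogeneity can be allowed before stable networks lose their structure?
\item[3.] Does a stable network always exist?
\end{itemize}
\end{mdframed}

\textbf{Our main contribution is a complete answer to the first question.} We determine which links are profitable under three forms of betweenness (Theorems~\ref{walk} and~\ref{bet}). We then give an explicit necessary and sufficient description of the stable networks for \textbf{all mixtures of seven types}: the four monotone ones and the three new ones (Theorem~\ref{main}). Special cases include a corrected form of \cite[Theorem 3]{IB}, a constructive form of the characterization of betweenness games in \cite[Theorem 6]{IB}, and \cite[Conjecture 1]{IB}. The conjecture holds for $n\geq3$ with the hitting-probability definition. With the current-flow definition, isolated nodes must also be allowed.

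The remaining results concern the other two questions (\textbf{proofs not given in the text are in the Appendix}). With degree homophilic agents as an eighth type we obtain a structure theorem, though not a full classification. It shows that all stable networks are perfect graphs (Theorem~\ref{eight}). Eccentricity centrality, on the other hand, excludes no induced subgraph (Theorem~\ref{ecc}). Finally, we determine which sets of the eight types guarantee a stable network (Theorem~\ref{exist}). For truncated linear centralities with agent-specific weights, deciding existence is NP-complete (Theorem~\ref{np}).

\section{Preliminaries}

Networks are simple undirected graphs on $n$ labelled agents. We write $N(i)$, $\deg(i)$ and $Conn(i)$ for the neighborhood, degree and component of $i$. We put $N[i]=N(i)\cup\{i\}$ and $N_K(i)=N(i)\cap K$. The disjoint union of two graphs is $G+H$. Their \emph{join} $G\vee H$ has, in addition, all edges between $G$ and $H$.

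A \emph{bridge} is an edge on no cycle. A \emph{block} is a maximal 2-connected subgraph with at least three nodes. Blocks are induced subgraphs, and every edge that is not a bridge lies in exactly one block. If $x$ is outside a block $K$ but in the same component, then some $z\in K$ separates $x$ from $K-z$. We say that a connected graph is \emph{$K$ with trees attached} if $K$ is one of its blocks and all other edges are bridges.

\begin{definition}
Each of the following measures is a sum over the ordered pairs of distinct nodes $s,t\in Conn(i)\setminus\{i\}$.
\begin{itemize}
\item[-] The \emph{betweenness} of $i$ sums the fraction of shortest $s$--$t$ paths that contain $i$.
\item[-] The \emph{random walk betweenness} of $i$ sums the probability that a simple random walk from $s$ visits $i$ before $t$.
\item[-] The \emph{current-flow betweenness} of $i$ \cite{Newman,BF} sums the current through $i$ when edges are unit resistors and a unit current flows from $s$ to $t$. If $V$ is the potential, this current is $\sum_{k\in N(i)}\max(V_i-V_k,0)$.
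\end{itemize}
\end{definition}

The last two names are used interchangeably in \cite{IB}, where the displayed formula is the one with hitting probabilities. The measures differ, so we treat both.

\section{Model and Axiomatic Setting}

We use the model of \cite{IB}. Agent $i$ has a centrality $C_i$ and utility $C_i(g)-c\cdot\deg(i)$. A network is \emph{pairwise stable} if nobody gains by deleting one of its own links, and no missing link would benefit one endpoint without harming the other. It is \emph{asymptotically pairwise stable} (an APSN) if it is pairwise stable for all sufficiently small $c>0$.

Given $g$ and a pair $i\neq j$, let $g^+$ and $g^-$ be $g$ with and without the edge $ij$. We say that $i$ \emph{wants} $j$ if $C_i(g^+)>C_i(g^-)$, and that $i$ \emph{refuses} $j$ otherwise. This applies whether or not $ij$ is present in $g$.

\begin{lemma}\label{want}
A network is an APSN if and only if its edges are exactly the pairs of agents who want each other.
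\end{lemma}
\begin{proof}
Let $c$ be smaller than all the positive differences $C_i(g^+)-C_i(g^-)$. The link $ij$ then strictly raises the utility of $i$ if $i$ wants $j$, and strictly lowers it otherwise.
\end{proof}

\subsection{Eight Types of Agents}

Figure~\ref{types} defines the types that we consider. The first five rows are the behaviors prescribed by Axioms $1,1',2,2',3$ of \cite{IB}. For type 3, each agent has its own strictly increasing function $f_i:\{0,1,\dots\}\to\mathbb Z$. The last three rows are new. In the last one, $T(i,j)$ is the set of neighbors of $i$, other than $j$, that lie in the component of $g-i$ containing $j$. This set is nonempty exactly when $i$ and $j$ are connected in $g^-$.

\begin{figure}[h]
\begin{center}
\begin{tabular}{|l|p{7.4cm}|}
\hline
Type of $i$ & $i$ wants $j$\\
\hline\hline
$1$ (increasing) & always\\ \hline
$1'$ (decreasing) & never\\ \hline
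$2$ (componentwise) & iff $i,j$ are connected in $g^-$\\ \hline
$2'$ (peripheral) & iff $i,j$ are not connected in $g^-$\\ \hline
$3$ (degree homophilic) & iff $\deg(j)\leq f_i(\deg(i))$ in $g^-$\\ \hline\hline
$F$ & iff $i$ is not isolated in $g^-$\\ \hline
$W$ & iff $i,j$ are not both isolated in $g^-$\\ \hline
$B$ & if $i,j$ are connected in $g^-$: iff $T(i,j)\not\subseteq N(j)$;\newline otherwise: iff $i$ is not isolated in $g^-$\\ \hline
\end{tabular}
\end{center}
\caption{Types of agents.}\label{types}
\end{figure}

Degree, harmonic, decay and (convergent) Katz centrality have type 1. Closeness and random walk closeness, read as $+\infty$ at isolated nodes, have type 2, and game-theoretic centrality has type 3 \cite[Theorems 1 and 2]{IB}. The measure $|Conn(i)|$ has type $2'$. Every admissible function $f$ occurs for type 3, as shown by the measure
\[
C_i=\sum_{r=0}^{\deg(i)-1}(f(r)+2)-\sum_{k\in N(i)}\deg(k).
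\]
The new types capture the three forms of betweenness.

\begin{theorem}\label{walk}
Current-flow betweenness has type $F$. Random walk betweenness has type $W$.
\end{theorem}

\begin{theorem}\label{bet}
Betweenness has type $B$.
\end{theorem}

Weak monotonicity of betweenness, and the criterion for a strict gain in networks of diameter two, are in \cite[Lemma 2 and Theorem 6]{IB}. We need the criterion for all networks, since mixtures have APSN of arbitrarily large diameter.

We call agents of type $B$ \emph{brokers}, and agents of types $1,2,F,W$ \emph{plain}. A plain agent $i$ wants $j$ whenever $i,j$ are connected in $g^-$. For a broker $i$ we will use three consequences of the definition.
\begin{itemize}
\item[(B1)] If $i$ refuses a non-neighbor $j\in Conn(i)$, then $i,j$ are at distance two.
\item[(B2)] If $i,j$ lie in a block $K$, then $T(i,j)=N_K(i)\setminus\{j\}$. So $i$ wants $j$ iff some $k\in N_K(i)\setminus\{j\}$ is not adjacent to $j$.
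\item[(B3)] If $iz$ is a bridge and $j\neq i$ is a neighbor of $z$, then $T(i,j)=\{z\}$, so $i$ refuses $j$.
\end{itemize}

\section{APSN for Mixtures of Monotone and Betweenness Centralities}

In this section we allow all types except 3. We begin with the graphs that can serve as the core of a stable network.

\begin{definition}
A \emph{seed} is a single broker or a nonempty clique of plain agents. Recursively, a \emph{nest} is a graph $\{b\}+H$, where $b$ is a broker and $H$ is either a seed or a join of one or more nests.
\end{definition}

For example, an independent set $I_r$ of $r\geq2$ brokers is a nest. So is a clique of plain agents together with one isolated broker.

Call a graph on plain agents and brokers \emph{settled} if the following hold:
\begin{itemize}
\item[($\alpha$)] Of any two non-adjacent nodes, one is a broker whose neighborhood is contained in that of the other.
\item[($\beta$)] If a broker $i$ is adjacent to $j$, then $i$ has a neighbor $k\neq j$ that is not adjacent to $j$.
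\end{itemize}
By (B2), a block of plain agents and brokers is settled if and only if its edges are exactly its mutually wanted pairs.

\begin{lemma}\label{nest}
A nonempty graph is settled if and only if it is a seed or a join of one or more nests.
\end{lemma}
\begin{proof}
We use three facts.

(i) Adding or deleting an isolated broker does not affect whether a graph is settled. This is immediate.

(ii) Write $G=G_1\vee\dots\vee G_r$, where each factor has a connected complement. Then $G$ is settled iff every factor is settled and, for each one-node factor $\{j\}$, there is no broker other than possibly $j$. Indeed, non-adjacent nodes lie in one factor and have the same neighbors outside it, so $(\alpha)$ can be checked factor by factor. The node $k$ in $(\beta)$ must lie in the factor of $j$. If $i$ lies in another factor, such a $k$ exists iff the factor of $j$ has at least two nodes.

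(iii) A settled graph with at least two nodes and a connected complement has an isolated broker. Take a node $u$ of minimum degree. If $u$ is not isolated, some node $w$ is at distance exactly two from $u$ in the complement. So $uw$ is an edge, and $uv,vw$ are non-edges for some $v$. As $w\in N(u)\setminus N(v)$, condition $(\alpha)$ gives $N(v)\subsetneq N(u)$, a contradiction. Hence $u$ is isolated. If $u$ is plain, $(\alpha)$ shows that every other node is an isolated broker.

Seeds are settled. A nest has at least two nodes and a connected complement. By (i), (ii) and induction, nests and their joins are therefore settled.

Conversely, let $G$ be settled. If it has a one-node factor $\{j\}$, all other nodes are plain, so $G$ is a clique by $(\alpha)$. By $(\beta)$, either $G=\{j\}$ or $j$ is plain too. Thus $G$ is a seed. If there is no one-node factor, then (iii), (i) and induction on the number of nodes show that every factor is a nest.
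\end{proof}

Call an agent \emph{open} in $g$ if it has type $1$ or $2'$, or if it has type $F$, $W$ or $B$ and is not isolated. We can now state the main result.

\begin{theorem}\label{main}
Let every agent have one of the types $1,1',2,2',F,W,B$. A network is an APSN if and only if it obeys the following rules.
\begin{itemize}
\item[(R1)] Agents of type $1'$ have no links. No agent of type $2$ is an endpoint of a bridge, no agent of type $F$ or $B$ has degree one, and no agent of type $W$ lies in a two-node component.
\item[(R2)] All open agents lie in one component $M$ (put $M=\emptyset$ if there are none). If $|M|\geq2$, then $M$ contains all agents of type $W$. Every other component is a single node or a clique of agents of type $2$.
\item[(R3)] If $M$ is nonempty, it has one of three shapes.
\begin{itemize}
\item[a).] $M$ is a tree with a node $z$ that has at most one plain neighbor, and every agent of $M$ outside $N[z]$ has type $2'$.
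\item[b).] $M$ is a clique $K$ of at least three plain agents, with trees attached. There is a node $z\in K$ such that every agent of $M$ outside $K$ has type $2'$ or is a broker adjacent to $z$.
\item[c).] $M$ is a join $K$ of at least two nests, with trees attached. Every agent of $M$ outside $K$ has type $2'$.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{want}.

\textbf{Bridges and components.} By Figure~\ref{types}, rule (R1) says exactly that agents of type $1'$ are isolated and that every bridge is wanted by both ends. An open agent wants everybody outside its component. Any other agent refuses everybody outside its component, except that an isolated agent of type $W$ wants the non-isolated agents. Hence the first two sentences of (R2) hold iff no pair from different components is mutually wanted.

Given these conditions, a component other than $M$ with at least two nodes has no bridge and consists of agents of type 2. All its pairs are mutually wanted, so it meets the condition of Lemma~\ref{want} iff it is a clique. It remains to prove, assuming (R1), (R2) and $|M|\geq2$, that (R3) is equivalent to:
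\begin{itemize}
\item[($*$)] Every non-bridge edge of $M$ is mutually wanted, and no non-adjacent pair of $M$ is.
\end{itemize}
Let $X$ be the set of plain agents and brokers in $M$. All other agents of $M$ have type $2'$.

\textbf{(R3) implies ($*$).} In all three shapes, agents of type $2'$ are incident only to bridges, and they refuse their non-neighbors in $M$. So only pairs in $X$ need checking. In shapes a) and b), a non-adjacent pair in $X$ consists of two neighbors of $z$. One of them is a broker joined to $z$ by a bridge, and it refuses the other by (B3). The non-bridge edges of shape b) join plain agents and are mutually wanted. In shape c) we have $X=K$, and $K$ is settled by Lemma~\ref{nest}.

\textbf{($*$) implies (R3).} All edges at agents of type $2'$ are bridges. Of two non-adjacent members of $X$, one must be a broker who refuses the other. By (B1), \emph{any two members of $X$ are at distance at most two.}

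Suppose first that $M$ is a tree. If two members of $X$ are at distance two, let $z$ be their common neighbor. A node outside $N[z]$ is at distance at least three from one of them, so $X\subseteq N[z]$. The neighbors of $z$ are pairwise non-adjacent, so at most one of them is plain. If no two members of $X$ are at distance two, then $X$ is a clique of at most two nodes. We then take any $z\in X$, or any $z\in M$ if $X$ is empty. In both cases $M$ has shape a).

Suppose now that $M$ contains a block $K$. Then $K\subseteq X$ and $K$ is settled. A single nest is disconnected, so by Lemma~\ref{nest} the block $K$ is a clique of plain agents or a join of at least two nests. If $X=K$, every edge outside $K$ has an end of type $2'$ and is a bridge. This gives shape b) or c).

Otherwise take any $x\in X\setminus K$, and let $z\in K$ separate $x$ from $K-z$. Every node of $K-z$ is within distance two of $x$. Hence $z$ is adjacent to $x$ and to all of $K-z$. In a join of nests every node has a non-neighbor, so $K$ is a clique of plain agents.

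Fix $y\in K-z$. Since $y$ wants $x$, the agent $x$ is a broker who refuses $y$. Thus $T(x,y)$ consists of common neighbors of $x$ and $y$, which forces $T(x,y)=\{z\}$. So $z$ is the only neighbor of $x$ in its component of $g-x$, and $xz$ is a bridge. Two members of $X\setminus K$ with different separating nodes would be at distance three, so all of them share the same $z$. They are pairwise non-adjacent, because their edges to $z$ are bridges. Every remaining edge outside $K$ has an end of type $2'$ and is a bridge. Hence $M$ has shape b).
\end{proof}

Restricting to the four monotone types gives the following.

\begin{corollary}\label{mono}
For mixtures of types $1,1',2,2'$, the APSN are the networks satisfying (R1) and (R2) in which the agents of types $1$ and $2$ in $M$ form a (possibly empty) clique, and every edge at an agent of type $2'$ is a bridge.
\end{corollary}

This corrects \cite[Theorem 3]{IB}, which requires agents of type $2'$ to be pendant and permits cliques of type 2 of every size. In fact a path with types $1,2',2'$ is an APSN, while a single edge between two agents of type 2 is not.

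\begin{corollary}\label{pure}
Suppose that all $n\geq3$ agents use the same measure. The APSN are the empty network and:
\begin{itemize}
\item[a).] for random walk betweenness, the complete network $K_n$;
\item[b).] for current-flow betweenness, the networks $K_m+(n-m)K_1$ with $3\leq m\leq n$;
\item[c).] for betweenness, the joins of at least two nests of brokers, together with any number of isolated nodes.
\end{itemize}
\end{corollary}
\begin{proof}
Here a nonempty $M$ has at least two nodes. Shape a) is excluded by (R1): a tree has a leaf, and for type $W$ this shape has only two nodes. Types $F$ and $W$ therefore give shape b), and type $B$ gives shape c), always with $M=K$. For type $W$, rule (R2) puts every agent in $M$.
\end{proof}

Part a) is \cite[Conjecture 1]{IB}. Part c) generates all the graphs that satisfy the domination condition of \cite[Theorem 6]{IB}. For instance, the ten-node network found by computer in \cite[Figure 3]{IB} is $I_3\vee\bigl(K_1+(I_2\vee I_4)\bigr)$.

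\section{Adding Degree Homophily Keeps APSN Perfect}

We now allow all eight types. In a network $g$ write $d_i=\deg(i)$. Put $t_i=f_i(d_i-1)+1$ if $i$ is a non-isolated agent of type 3, and $t_i=\infty$ otherwise. Call $i$ and $j$ \emph{compatible} if $d_i\leq t_j$ and $d_j\leq t_i$.

A \emph{forest order} is a strict partial order in which the predecessors of each element form a chain. A graph is \emph{weakly chordal} if neither it nor its complement has an induced cycle of length at least five. Weakly chordal graphs are perfect \cite{Hayward}.

\begin{theorem}\label{eight}
Consider arbitrary mixtures of the eight types, and let $g$ be an APSN.
\begin{itemize}
\item[a).] Every block $K$ of $g$ has a forest order, whose non-maximal elements are brokers, such that two nodes of $K$ are adjacent iff they are compatible and incomparable.
\item[b).] $g$ is weakly chordal, and each of its induced $4$-cycles contains a broker.
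\item[c).] If types $2'$ and $B$ are absent, every component of $g$ is a clique.
\item[d).] The number of networks on $n$ labelled nodes that are APSN for some such mixture is $2^{\Theta(n\log n)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Adjacent agents are compatible: if $i$ has type 3 and wants its neighbor $j$, then $d_j-1\leq f_i(d_i-1)$. Also, a non-isolated agent $i$ of type 3 wants every compatible non-neighbor, because $t_i\leq f_i(d_i)$. So a compatible non-adjacent pair within a component must be refused by a broker or by an agent of type $2'$.

a). For distinct $x,y\in K$ put $x\prec y$ if $x$ is a broker and $N_K(x)\subseteq N_K(y)$. When both are brokers with equal neighborhoods in $K$, require also that $x$ has the smaller label. This is a strict partial order. Comparable nodes are non-adjacent, since $y\notin N_K(y)$. A block has no agent of type $2'$, so by (B2) compatible non-adjacent nodes of $K$ are comparable. This proves the adjacency rule.

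Now let $x,x'\prec y$ with $x\neq x'$. As $x'\notin N_K(y)$, also $x'\notin N_K(x)$. Two brokers are always compatible, so $x$ and $x'$ are comparable. Hence $\prec$ is a forest order.

b). Let $S$ be an induced subgraph that is a cycle of length at least five, the complement of such a cycle, or a 4-cycle without brokers. It is 2-connected, so it lies in a block. No two nodes of $S$ are comparable: in the first two cases no two neighborhoods in $S$ are nested, and in the third there is no broker. So adjacency in $S$ coincides with compatibility.

Choose $v\in S$ with $t_v$ minimal. Any two neighbors $u,w$ of $v$ in $S$ satisfy $d_u,d_w\leq t_v\leq t_u,t_w$, and are therefore adjacent. But in each of the three cases every node of $S$ has two non-adjacent neighbors, a contradiction.

c). Within a component, adjacency now coincides with compatibility. Let $v$ have maximum degree in its component. For distinct $u,w\in N(v)$ we have $d_u\leq d_v\leq t_w$ and $d_w\leq d_v\leq t_u$. So $N[v]$ is a clique. By maximality of $d_v$, its members have no further neighbors.

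d). Every tree is an APSN when all agents have type $2'$, which gives $n^{n-2}$ networks. For the upper bound, a network has fewer than $n$ bridges, and the sizes of its blocks sum to at most $2n$. By a), a block is determined by listing, for each of its nodes $i$, the label, $d_i$, $\min(t_i,n)$ and the immediate predecessor, if any. So $O(n\log n)$ bits determine $g$.
\end{proof}

In \cite[Corollary 1]{IB}, the conclusion of part c) is obtained for populations of type 3 with one common function $f$ satisfying $f(0)=-1$ and $f(x)\geq x$ for $x\geq1$. None of these restrictions is needed. Once agents of type $2'$ are present, however, the compatibility pattern in part a) can be as general as its definition allows.

\begin{observation}
Let $H$ be a connected graph with numbers $a_i,b_i$ such that $ij$ is an edge iff $a_i\leq b_j$ and $a_j\leq b_i$. Then adding suitable pendant nodes to $H$ gives an APSN for a mixture of types $3$ and $2'$.
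\end{observation}
\begin{proof}
We may take all $a_i,b_i$ to be integers that are at least $|H|$. Attach pendant agents of type $2'$ to each $i$ until $\deg(i)=a_i$, and put $f_i(x)=x+b_i-a_i$. Then $i\in H$ wants $j$ iff $\deg(j)\leq b_i$, and a pendant agent wants only its neighbor.
\end{proof}

\section{Other Centralities: Eccentricity Is Universal}

The \emph{eccentricity centrality} of $i$ is $n-1$ divided by the largest distance from $i$ to a node of $Conn(i)$, and is $0$ if $i$ is isolated. Its APSN were not characterized in \cite{IB}. The next result shows that parts b) and d) of Theorem~\ref{eight} fail for this measure, even in a homogeneous population.

\begin{theorem}\label{ecc}
Every graph on $m\geq1$ nodes is an induced subgraph of an APSN on $2m+3$ nodes of the game in which all agents use eccentricity centrality. In particular, for odd $n$ this game has $2^{\Omega(n^2)}$ APSN.
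\end{theorem}

The universality theorem \cite[Theorem 8(a)]{IB} realizes a network exactly, by tuning one threshold per agent. Theorem~\ref{ecc} realizes it only as an induced subgraph, but uses no parameters.

\section{Existence of APSN}

The last question of \cite{IB} is whether a centrality game, possibly with truncated centralities, can fail to have an APSN. It can, even without truncation and within the axioms of that paper.

\begin{theorem}\label{exist}
\begin{itemize}
\item[a).] Every mixture of the eight types that omits type $2'$ or omits type $3$ has an APSN.
\item[b).] For $n\geq4$, the game with one agent of type $2'$ and $n-1$ agents of type $3$ with $f(x)=x$ has no APSN.
\end{itemize}
\end{theorem}

A \emph{truncated linear centrality} has the form $C_i=\min\bigl(\theta_i,\sum_{k\in N(i)}w_i(k)\bigr)$ with nonnegative integer weights. When the agents share one system of edge weights, so that $w_i(k)=w_k(i)$, an APSN always exists \cite[Theorem 8(c)]{IB}. Individual weights change the picture.

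\begin{theorem}\label{np}
For truncated linear centralities with agent-specific weights and integer thresholds, deciding whether an APSN exists is NP-complete.
\end{theorem}

\section{Related Literature}

The model, the stability notion and the first five types are due to Istrate and Bonchi\c{s} \cite{IB}, who build on \cite{JW} and on the axiomatic approach of Boldi and Vigna \cite{BV}. The connection between betweenness and neighborhood domination is also theirs.

The effect of one new edge on centrality has since been studied in \cite{BFV,BDFV1,BDFV2}. These papers ask whether one or both endpoints always gain, whereas we need to know exactly when a given endpoint gains. PageRank is listed as increasing in \cite{IB}, but on undirected graphs it is not \cite{BFV}. We therefore do not count it as type 1.

Other centrality games use a common objective. Arieli et al.\ \cite{Arieli} prove that Nash equilibria are core-periphery networks when links are sponsored unilaterally and centrality is a weighted count of walks. Catalano et al.\ \cite{Catalano} study a directed PageRank game. In sociology, Buskens and van de Rijt \cite{BR} find stable complete multipartite networks when everybody seeks structural holes. Such networks, with parts of size at least two, are the simplest cores of shape c).

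Our proofs draw on several ideas from graph theory. Step (iii) of Lemma~\ref{nest} is, in the complement, the classical universal-vertex argument for trivially perfect graphs \cite{Wolk,Golumbic}. Compatibility graphs are the complements of threshold tolerance graphs \cite{MRT}, also called signed-interval graphs \cite{HHMR}, and they are known to be chordal. The construction for Theorem~\ref{ecc} adds three nodes to a complementary prism \cite{HHSM}; similar constructions occur in work on diameter-critical graphs \cite{LM}. The clause gadget for Theorem~\ref{np} adapts the cyclic roommates example of Gale and Shapley \cite{GS}. See \cite{Ronn} for related hardness results.

\section{Conclusions and Possible Extensions}

Stable networks can be described exactly when monotone agents are mixed with agents who maximize any of three forms of betweenness. They remain perfect when homophilic agents are added. Several problems are left open.

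\medskip
\noindent\textbf{Spectral measures:} Our results do not cover PageRank or eigenvector centrality. In particular, we do not settle \cite[Conjecture 2]{IB}.

\noindent\textbf{Brokers and homophily together:} Theorem~\ref{eight} gives necessary conditions. Is there a recursive construction of all the APSN for the eight types?

\noindent\textbf{Common truncated measures:} Theorem~\ref{np} relies on individual weights. Does an APSN always exist when all agents use truncations of harmonic centrality?

\newpage
\section*{Appendix: Deferred Proofs}

\subsection*{Proof of Theorem~\ref{walk}}

\textbf{Case 1: $i,j$ are not connected in $g^-$.} For both measures, adding $ij$ leaves the old terms unchanged and creates only nonnegative new ones. If $i$ has a neighbor $k$ in $g^-$, the new pair $(j,k)$ contributes $1$.

If $i$ is isolated in $g^-$, it is pendant in $g^+$ and carries no current, so its current-flow betweenness stays $0$. Its random walk betweenness becomes positive if $j$ has a neighbor $k$ in $g^-$, since a walk from $j$ may step to $i$ before visiting $k$. If $j$ is isolated too, the sum remains empty.

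\medskip
\noindent\textbf{Case 2: $i,j$ are connected in $g^-$.} We show that both measures strictly increase.

\emph{Random walk betweenness.} Fix $t$, and let $p^\pm(s)$ be the probability in $g^\pm$ that a walk from $s$ visits $i$ before $t$. If $t=j$, then $p^+=p^-$. Otherwise let $d$ be the degree of $j$ in $g^-$. The walk in $g^+$, stopped at $\{i,t\}$, can be generated by running the walk in $g^-$ and diverting it to $i$ with probability $1/(d+1)$ at each visit to $j$. Hence $p^+\geq p^-$. If $t$ is a neighbor of $j$ in $g^-$, then $p^-(j)<1$, and
\[
p^+(j)\geq\frac{1+d\,p^-(j)}{d+1}>p^-(j).
\]

\emph{Current-flow betweenness.} We use the maximum principle: the potential of a unit current is largest at the source and smallest at the sink, and these two values differ \cite{DS}.

Fix $s,t$. Let $V$ and $U$ be the potentials of a unit current from $s$ to $t$ in $g^+$ and in $g^-$, respectively. Let $Y$ be the potential of a unit current from $i$ to $j$ in $g^-$. Exchanging $s$ and $t$ does not change the current through $i$, so we may assume that $a=V_j-V_i\geq0$. If $L$ is the Laplacian of the component in $g^-$, Kirchhoff's law in $g^+$ reads
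\[
LV=e_s-e_t+a(e_i-e_j).
\]
Thus $V=U+aY$ up to a constant. For every neighbor $k$ of $i$ in $g^-$,
\begin{equation}\label{super}
V_i-V_k=(U_i-U_k)+a(Y_i-Y_k)\geq U_i-U_k .
\end{equation}
Summing positive parts shows that the current through $i$ does not decrease.

For strictness, take $s=j$, and let $t$ be a neighbor of $i$ in $g^-$ with $Y_t<Y_i$. Such a neighbor exists because $i$ is the source for $Y$. Here $a\geq0$ by the maximum principle. If $a=0$, then $V$ has a maximum at $i$, where it is harmonic. This gives $V_t=V_i=V_j$, which is impossible. So $a>0$, and (\ref{super}) is strict for $k=t$. Since $U_i-U_t\geq0$, the corresponding positive part strictly increases. \qed

\subsection*{Proof of Theorem~\ref{bet}}

If $i,j$ are not connected in $g^-$, adding $ij$ leaves the old terms unchanged. A new shortest path with interior node $i$ appears exactly when $i$ has a neighbor in $g^-$.

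Now let $i,j$ be connected in $g^-$. Fix $s,t\neq i$, and suppose that $a$ of the $b$ shortest $s$--$t$ paths in $g^-$ contain $i$. Let $p$ be the number of shortest $s$--$t$ paths in $g^+$ that use $ij$. The fraction $a/b$ becomes $1$ if the distance drops, and $(a+p)/(b+p)$ otherwise. So no term decreases, and the term of $s,t$ increases exactly when:
\begin{itemize}
\item[($\dagger$)] some shortest $s$--$t$ path in $g^+$ uses $ij$, and some shortest $s$--$t$ path in $g^-$ avoids $i$.
\end{itemize}
Let $D$ be the component of $g-i$ containing $j$.

Suppose that $T(i,j)\subseteq N(j)$. A shortest $s$--$t$ path in $g^+$ that uses $ij$ contains consecutive nodes $k,i,j$, with $k$ not adjacent to $j$. Then $k\notin D$, so one end of the path is in $D$ and the other is not. Every $s$--$t$ path therefore contains $i$, and $(\dagger)$ fails.

Suppose instead that some $k\in T(i,j)$ is not adjacent to $j$. For $v\in D$, let $\delta(v)$ be the distance from $v$ to $j$ inside $D$, and let $\rho(v)$ be the distance from $v$ to $i$ in $g^-$. The integer $\delta-\rho$ is at least $1$ at $k$, is negative at $j$, and changes by at most $2$ along an edge of $D$. Hence some $s\in D\setminus\{j\}$ satisfies
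\[
\rho(s)+1\leq\delta(s)\leq \rho(s)+2 .
\]
In $g^-$, a path from $s$ to $j$ through $i$ has length at least $\rho(s)+2$. So a shortest $s$--$j$ path inside $D$ is also shortest in $g^-$. In $g^+$, the distance from $s$ to $j$ is $\min(\delta(s),\rho(s)+1)=\rho(s)+1$, and it is attained using $ij$. Thus $(\dagger)$ holds for the pair $s,j$. \qed

\subsection*{Proof of Theorem~\ref{ecc}}

Let $H$ have node set $A$. Put the complement of $H$ on a copy $A'=\{v':v\in A\}$, and add the edges $vv'$. Add a node $z$ adjacent to all of $A$, a node $z'$ adjacent to all of $A'$, and a node $y$ adjacent to $z$ and $z'$.

For distinct $u,v\in A$, the nodes $u$ and $v'$ have exactly one common neighbor: $v$ if $uv\in H$, and $u'$ otherwise. Two nodes of $A$ share the neighbor $z$, and two nodes of $A'$ share $z'$. Every other pair lies on a 5-cycle $y,z,v,v',z'$. So the diameter is two. Every node has at least two non-neighbors. Its largest distance is therefore two, and remains two after one edge is added. Hence no missing edge is wanted.

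Every edge lies on a cycle, so deleting it keeps the network connected. It remains to see that, after a deletion, each endpoint is at distance at least three from some node.
\begin{itemize}
\item[-] The edges $vv'$, $yz$ and $yz'$ lie in no triangle, so the other endpoint is such a node.
\item[-] Deleting $uv\in H$ destroys the only path of length at most two from $u$ to $v'$, and the only one from $v$ to $u'$.
\item[-] Deleting $zv$ destroys the only such path from $z$ to $v'$, and the only one from $v$ to $y$.
\end{itemize}
The edges inside $A'\cup\{z'\}$ are symmetric to the last two cases. So all edges are mutually wanted, and Lemma~\ref{want} applies. The $2^{\binom m2}$ choices of $H$ give distinct labelled networks. \qed

\subsection*{Proof of Theorem~\ref{exist}}

a). Put $f_i\equiv+\infty$ for types $1,2',W$, and $f_i\equiv-\infty$ for types $1',2,F,B$. For $s\geq2$ let $S_s=\{i:f_i(s-2)\geq s-2\}$. Then $S_2\subseteq S_3\subseteq\cdots$, and an isolated agent outside $S_2$ refuses everybody.

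Suppose that $|S_s|\geq s$ for some $s\geq3$, and take the largest such $s$. Since $|S_s|\leq|S_{s+1}|\leq s$, we have $|S_s|=s$. Leave all agents outside $S_s$ isolated.
\begin{itemize}
\item[-] If type $2'$ is absent, make $S_s$ a clique. All its edges are mutually wanted, so this is an APSN.
\item[-] If type 3 is absent, make the agents of types 1 and $W$ a clique. Arrange the agents of type $2'$ in a path, and join it to the clique by one edge if both are nonempty. This is an APSN by Theorem~\ref{main}.
\end{itemize}

If there is no such $s$, then $|S_2|\leq|S_3|\leq2$. If $S_2$ has two members and neither has type $W$, the single edge between them is an APSN. Otherwise the empty network is an APSN.

\medskip
b). Suppose that $g$ is an APSN, and let $p$ be the agent of type $2'$. Two agents of type 3 want each other iff their degrees are equal. So $g-p$ is a disjoint union of cliques, each consisting of all agents of type 3 with a given degree in $g$.

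If $p$ is adjacent to one member of such a clique, then by equality of degrees it is adjacent to all of them. The edges at $p$ are bridges, so that clique is a single node $q$, of degree one. Since $q$ wants $p$, we get $\deg(p)-1\leq f(0)=0$. Thus $\deg(p)\leq1$ and $|Conn(p)|\leq2$.

At least two agents lie outside $Conn(p)$. As $p$ wants them, they must refuse $p$, so their degrees are smaller than $\deg(p)$. They are therefore isolated. But then their degrees are equal and they want each other, a contradiction. \qed

\subsection*{Proof of Theorem~\ref{np}}

Agent $i$ wants $j$ iff $w_i(j)>0$ and the total weight that $i$ gives to its other links is below $\theta_i$. By Lemma~\ref{want}, the problem is in NP. Given a CNF formula with $m$ clauses, create the following agents. All weights not mentioned are zero.
\begin{itemize}
\item[-] Each variable has threshold $1$ and gives weight $1$ to each of its two literals.
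\item[-] Each clause has three agents $a_0,a_1,a_2$ with threshold $2$. Agent $a_r$ gives weight $2$ to $a_{r+1}$ and weight $1$ to $a_{r-1}$, with indices modulo 3. Agent $a_0$ also gives weight $2$ to each literal of the clause.
\item[-] Each literal has threshold $m+1$. It gives weight $m+1$ to its variable, and weight $1$ to the agent $a_0$ of each clause containing it.
\end{itemize}

Consider an APSN. A literal always wants its variable, so each variable is linked to exactly one of its literals. Declare that literal false. False literals refuse all clause agents. Suppose that some $a_0$ has no link to a literal. Then, for each $r$, agent $a_r$ wants $a_{r+1}$, while $a_{r+1}$ wants $a_r$ iff the edge $a_{r+1}a_{r+2}$ is absent. So the edges alternate between present and absent around a triangle, which is impossible. Hence every clause contains a true literal.

Conversely, take a satisfying assignment. Link each variable to its false literal, each $a_0$ to one true literal of its clause, and each $a_1$ to the corresponding $a_2$. These links are mutually wanted. Every other pair with positive weights contains a variable or an agent $a_0$, who has already reached its threshold and refuses. So the network is an APSN. \qed

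\end{document}
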